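# Beyond the Batch Network: Bayes-Optimal Stochastic Deep Unfolding with Sharp Depth Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic data-consistency layers were introduced into deep unfolding as a cheap substitute for batch layers, and existing theory bounds what the substitution loses. We ask whether it can gain something. A batch network with least-squares layers sees the measurements only through their backprojection, which is generally insufficient under non-Gaussian noise. We prove that SGD-Net, with any fixed minibatch size, can approach the Bayes risk given all the individual block gradients. Under a nondegeneracy condition, nonexpansive priors can do so if and only if the measurement operator has a nontrivial null space. For an injective operator and $(1+\varepsilon)$-Lipschitz priors, the smallest sufficient depth is $(1+o(1))\log(1/\varepsilon)/(2\varepsilon)$, with or without weight sharing.

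## 1 Introduction

Deep unfolding turns an iterative reconstruction algorithm into a network that alternates data-consistency layers with a learned prior. When there are many measurements, the data-consistency layers dominate the cost. Liu et al. [1] therefore proposed *SGD-Net*, which unfolds *regularization by denoising (RED)* [2] and evaluates each gradient on a random minibatch of $B$ measurement blocks. They showed that training it finds a stationary point of the batch network's loss, up to an error of order $1/B$.

In that analysis and in related ones [3]–[5], the batch method is the target and sampling is a source of error. Yet the sampling error depends on the data. It records how much the blocks disagree with one another, which their average does not. A prior trained end to end is exposed to this information at every step. *Can SGD-Net use it to outperform every batch network, and what does this require of the prior?* The architecture appears to leave little room. Its only state is one image, the data-fidelity term is fixed, and the prior receives neither the measurements nor the sampled indices.

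We answer the question with three theorems. The first identifies the best risk of SGD-Net at every depth, up to a shift of two steps, and shows that it tends to the Bayes risk. The second determines when this remains true for nonexpansive priors, the class used in convergence proofs. The third shows that any Lipschitz constant above one suffices and finds the required depth, including its leading constant. To our knowledge, these are the first results separating stochastic from batch unfolding by the estimators they can represent.

## 2 Background

### 2.1 Inverse problems with many measurement blocks

We estimate a random image $X\in\mathbb R^n$ from measurements $y=(y_1,\dots,y_I)$. Complex images are covered by separating real and imaginary parts. The measurement operator $A\neq0$ is fixed and has blocks $A_1,\dots,A_I$. The data-fidelity term $g$ is the average of $g_i(x)=\frac12\|A_ix-y_i\|^2$, and
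$$\nabla g_i(x)=H_ix-b_i,\qquad H_i=A_i^\top A_i,\qquad b_i=A_i^\top y_i .$$
Let $H$ and $\bar b$ be the averages of the $H_i$ and of the $b_i$. Put $L=\max_i\|H_i\|$ and $\mu=\lambda_{\min}(H)$. Then $\mu>0$ exactly when $A$ is injective.

The full gradient depends on $y$ only through $A^\top y$. This is harmless under white Gaussian noise, but least-squares layers are also used with other noise models [6]. Architectures that learn in the measurement domain [7] avoid this restriction and are not considered here.

### 2.2 Stochastic reconstruction with learned priors

SIMBA [3] converges to a neighborhood of the batch RED solutions when the prior is nonexpansive. ODER [4] approximates batch equilibrium training when the prior is contractive. Tang, Mukherjee and Schönlieb [5] give upper and lower error bounds for stochastic unrolling with a prior that approximates a projection. These results do not identify the best estimator the architecture can represent. The second-moment recursion in our lower bounds is of the kind used in these analyses. We apply it to two data sets with the same backprojection.

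### 2.3 What minibatch gradients reveal

The closest idea is due to Abbe and Sandon [8] and Abbe et al. [9], who showed that SGD can simulate arbitrary sample-based learning algorithms. They design the model being differentiated and use extra parameters as memory. With that freedom, precise full-batch gradients are equally powerful [9]. In our setting the gradients are prescribed affine maps, the dimension is fixed, and only a data-independent term of the update can be designed.

Amir et al. [10] separate stochastic from full-batch convex optimization by the number of steps needed. Our separation holds against batch networks of unlimited depth. That a nonlinearity can turn gradient noise into a drift is familiar from work on implicit regularization [11].

## 3 Proposed Approach

### 3.1 Stochastic and batch networks

Fix $B\ge1$. At step $q$, draw $B$ independent uniform indices from $\{1,\dots,I\}$, and let $(\hat H_q,\hat b_q)$ be the average of the corresponding pairs $(H_i,b_i)$. An SGD-Net of depth $Q$ computes
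$$x^0=A^\top y,\qquad x^{q+1}=x^q-\gamma\Big(\hat H_qx^q-\hat b_q+\tau\big(x^q-R_q(x^q)\big)\Big),\quad 0\le q<Q. \tag{1}$$
Its parameters are the Lipschitz maps $R_q:\mathbb R^n\to\mathbb R^n$, called priors, and numbers $\gamma,\tau>0$ with
$$\gamma(L+\tau)\le1 .$$
This is the step-size range of [4], with its endpoint included. The weights are *shared* if all the $R_q$ coincide. A *batch network* uses $(H,\bar b)$ in place of $(\hat H_q,\hat b_q)$.

The risk of either network is $F=\mathbb E\|x^Q-X\|^2$, where the expectation includes the minibatches.

### 3.2 Reference risks

Let $S$ be the multiset $\{(H_i,b_i)\}_{i=1}^I$, and write $\mathsf{mmse}(X\mid\cdot)=\mathbb E\|X-\mathbb E[X\mid\cdot\,]\|^2$. Define
$$F_\ast=\mathsf{mmse}(X\mid S),\qquad F_k=\mathsf{mmse}\big(X\mid A^\top y,\ (\hat H_q,\hat b_q)_{q<k}\big),\qquad \Delta=F_0-F_\ast .$$
Every batch network outputs a function of $A^\top y$, so its risk is at least $F_0$. If the $H_i$ are distinct and each $A_i$ has full row rank, then $S$ determines $y$. In that case $F_\ast$ is the smallest risk of any estimator.

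### 3.3 Reading the sampling noise

The idea of our main construction is as follows. Suppose the prior returns each iterate to a known curve. The next iterate's offset from the curve then reveals part of the latest minibatch gradient. The prior can let this offset control the speed along the curve. The time needed to cross a slow stretch then measures the average of a *nonlinear* function of the minibatch gradients.

The offset is orthogonal to the curve, so a coupling of strength $\lambda$ increases the Lipschitz constant only by $O(\lambda^2)$. With a Lipschitz constant of $1+\varepsilon$, the measurement can be made on a stretch of length roughly $\sqrt\varepsilon$. Expanding that scale to order one takes about $\log(1/\varepsilon)/(2\varepsilon)$ steps.

## 4 Theoretical analysis

The following assumption is in force throughout.

**Assumption 1.** *The pair $(X,y)$ has finite second moments.*

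No relation between $y$ and $AX$ is required. The noise may depend on the image, and the operator may be misspecified.

**Theorem 1.** *For every $B\ge1$ and $Q\ge2$, the infimum of the risk over SGD-Nets of depth $Q$, with or without shared weights, satisfies*
$$F_Q\le\inf F\le F_{Q-2}.$$
*Moreover, $F_k$ decreases to $F_\ast$ as $k\to\infty$.*

*Proof.* See Appendix B.

Whenever $\Delta>0$, some SGD-Net therefore outperforms all batch networks. Such a network necessarily becomes *worse* if it is given the full gradient at test time.

To study constrained priors, define the gradient variances
$$V(z)=\frac1I\sum_{i=1}^I\|\nabla g_i(z)-\nabla g(z)\|^2,\qquad \nu_0^2=\mathbb E\min_zV(z),\qquad \nu^2=\mathbb E\,V(A^+y),$$
where $A^+$ is the pseudoinverse. Note that $\nu_0\le\nu<\infty$.

**Assumption 2.** *We have $\Delta>0$ and $\nu_0>0$.*

This assumption is used only for lower bounds. Its first part says that there is something to gain. Its second part holds, for example, if $y$ has a density and $\sum_i\operatorname{rank}A_i>2n$. Indeed, $V(z)=0$ forces $b_i=H_iz-w$ for a common $w$, which confines $(b_i)_i$ to a subspace of dimension at most $2n$. Put
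$$\delta_0=\min\Big\{\frac\Delta4,\ B\Big(\frac{\mu\nu_0\Delta}{48\nu^2}\Big)^2\Big\}.$$

**Theorem 2.** *Let $E_Q$ be the infimum of $F-F_\ast$ over SGD-Nets of depth $Q$ with nonexpansive priors.*

*(a) If $A$ is not injective, then $E_Q\to0$. This is achieved with one prior shared by all steps but the last. If in addition $y$ takes finitely many values and Assumption 2 holds, then $E_Q$ has exact order $1/Q$.*

*(b) If $A$ is injective and Assumption 2 holds, then $E_Q\ge\delta_0>0$ for every $Q$.*

*Proof.* See Appendix C.

A single unmeasured direction thus changes what nonexpansive networks can represent, because it provides a coordinate that the gradients never disturb. Our main result shows that the obstruction in (b) disappears as soon as the Lipschitz constant exceeds one.

**Theorem 3.** *Let $n\ge3$ and $\delta>0$. Let $Q(\varepsilon)$ be the smallest depth of an SGD-Net with $(1+\varepsilon)$-Lipschitz priors and risk at most $F_\ast+\delta$. The following statements hold whether or not shared weights are required.*

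*(a) For every $A$, as $\varepsilon\to0$,*
$$Q(\varepsilon)\le(1+o(1))\,\frac{\log(1/\varepsilon)}{2\varepsilon}.$$

*(b) If $A$ is injective, Assumption 2 holds and $\delta<\delta_0$, then for $0<\varepsilon\le1$,*
$$Q(\varepsilon)\ge\frac1{2\varepsilon}\log\frac{B\mu^2\Delta}{576\,\nu^2\varepsilon}.$$
*In this case $Q(\varepsilon)\sim\log(1/\varepsilon)/(2\varepsilon)$.*

*Proof.* See Appendix D.

The leading term does not depend on the operator, the data distribution, the minibatch size or the accuracy. The $o(1)$ term may depend on all of them.

## 5 Analytical Validation

We give two settings in which the gap $\Delta$ is positive.

### 5.1 Independent non-Gaussian noise

The following is a form of the classical characterization of Gaussian noise by sufficiency [12]. We include a proof for completeness.

**Proposition 1.** *Suppose the $H_i$ are distinct, each $A_i$ has full row rank, and the rows of $A$ are linearly dependent. Let $y=AX+e$, where $e$ is independent of $X$ and has i.i.d. entries with a positive continuous density. Then $\Delta=0$ for every distribution of $X$ if and only if this density is Gaussian.*

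*Proof.* See Appendix E.

The experiments in [1] add Gaussian noise, and SGD-Net matches the batch network there. Among the noise models in Proposition 1, this is the only one for which the blocks never carry additional information.

### 5.2 One corrupted view

Let $I\ge3$ and let every $A_i$ be injective. Suppose all blocks are exact except one, chosen at random, which receives white Gaussian noise of variance $\sigma^2$. A majority of the vectors $H_i^{-1}b_i$ equal $X$, so $F_\ast=0$.

The noise in $A^\top y$ is nondegenerate and grows with $\sigma$, even given the corrupted index. Hence $F_0\to\mathbb E\|X-\mathbb EX\|^2$ as $\sigma\to\infty$. In this limit no batch network improves on a constant.

Now take $B=1$. Consider the estimator that returns $\hat H_0^{-1}\hat b_0$ when its norm is at most $M$, and $\mathbb EX$ otherwise. Letting $\sigma\to\infty$ and then $M\to\infty$ gives
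$$\limsup_{\sigma\to\infty}F_1\le\frac1I\,\mathbb E\|X-\mathbb EX\|^2 .$$
By Theorem 1, three stochastic steps with shared weights asymptotically improve on all batch networks by a factor of at least $I$.

## 6 Conclusion

Stochastic data-consistency layers give an unfolded network access to information that batch layers discard, and the prior can recover all of it. Nonexpansive priors suffice when the operator has a null space. For injective operators some expansion is generally necessary, and we have determined its cost in depth.

These results concern representation. The priors range over all Lipschitz maps, the constructions use small step sizes, and we do not bound the size of a convolutional network needed to implement them. Whether gradient training finds such priors remains open.

## Appendix A. Preliminaries

Let $T=\mathbb E[X\mid S]$. The vector $A^\top y$ is a function of $S$, and the minibatch pairs are independent of $X$ given $S$. Therefore
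$$F-F_\ast=\mathbb E\|x^Q-T\|^2 . \tag{2}$$
The same identity holds for any estimator built from $A^\top y$ and these pairs.

We use two standard facts.

- A finitely supported law is determined by the law of the average of $B$ independent copies. To see this, take the $B$th root of the moment generating function.
- By Kirszbraun's theorem [13], a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant. Composing with a projection keeps its values in any closed ball containing the original range.

**Reparametrization.** Take $\gamma\le\min\{1,1/(2L)\}$ and $\gamma\tau=1-\gamma L$. Given a map $N$, use the shared prior
$$R(x)=\frac{N(x)+\gamma(Hx-Lx)}{1-\gamma L},\qquad \operatorname{Lip}R\le\frac{\operatorname{Lip}N+\gamma L}{1-\gamma L}. \tag{3}$$
Then (1) becomes
$$x^{q+1}=N(x^q)+\gamma\xi_q,\qquad \xi_q=\hat b_q-(\hat H_q-H)x^q . \tag{4}$$
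Given $y$ and the past, $\xi_q$ has mean $\bar b$.

**Truncation.** Let $\beta=\max\{\|T\|,\|b_1\|,\dots,\|b_I\|\}$ and $G_0=\{\beta\le r\}$, where $r\ge1$. Each construction below satisfies
$$\|x^Q-T\|\le C(r+\beta) \tag{5}$$
with $C$ independent of $r$. For (4), this follows whenever $\|N\|\le C_0r$, since $\|x^0\|\le I\beta$ and $\|x^{q+1}\|\le C_0r+\beta+\|x^q\|/2$.

By (5), the complement of $G_0$ contributes at most $4C^2\,\mathbb E[\beta^2;\beta>r]$ to (2). We fix $r$ to make this as small as desired. The error is then bounded on $G_0$, so further events of sufficiently small probability may be discarded.

The first lemma compresses the useful information into one number.

**Lemma 1.** *Let $Z_1,\dots,Z_\ell$ be affine functions of a minibatch pair $(\hat H,\hat b)$ whose conditional laws given $y$ determine $S$ almost surely on $G_0$. Let $\delta'>0$. There exist an event $G\subset G_0$ determined by $y$, Lipschitz functions $f_j$ with values in $[1,2]$, a map $\psi$ with $\|\psi\|\le r$, and $\kappa>0$, such that:*

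1. *On $G$, the statistic $\Theta=\frac1\ell\sum_j\mathbb E[f_j(Z_j)\mid y]$ takes finitely many values.*
2. *$\mathbb P(G_0\setminus G)\le\delta'$ and $\mathbb E[\|T-\psi(\Theta)\|^2;G]\le\delta'$.*
3. *On $G$, each $f_j$ is constant within distance $\kappa$ of every possible value of $Z_j$.*

*If $y$ takes finitely many values, one can take $\delta'=0$.*

*Proof.* Record the conditional probabilities that each $Z_j$ falls in each cell of a dyadic grid. Over all levels, these histograms determine $S$ on $G_0$. They do so measurably, because an injective Borel map between standard Borel spaces has a Borel inverse. By martingale convergence on $G_0$, the conditional mean of $T$ given the histograms at some finite level has squared error at most $\delta'$. Its norm is at most $r$.

Only finitely many cells are used on $G_0$, and all the probabilities are multiples of $I^{-B}$. There are thus finitely many histograms. Give each pair of an index $j$ and a cell a generic weight in $[1,2]$. The weighted sum then distinguishes all the histograms, and we let $\psi$ map it to the conditional mean.

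By inner regularity, choose compact subsets of the cells so that, apart from an event of probability $\delta'$, all possible values of all the $Z_j$ lie in them. This defines $G$. For each $j$ the compact sets are a positive distance apart. Let $f_j$ equal the cell's weight on a small neighborhood of each set, and extend it with values in $[1,2]$.

If $y$ takes finitely many values, a finite level determines $S$ exactly and nothing needs to be discarded. ∎

The second lemma supplies all our lower bounds for constrained priors.

**Lemma 2.** *If every prior is $\Lambda$-Lipschitz, with $\Lambda\ge1$, then*
$$F-F_\ast\ge\frac{\gamma^2\nu_0^2}{B}, \tag{6}$$
$$\sqrt\Delta\le\sqrt{F-F_\ast}+\Big(\frac{3\gamma^2\nu^2}{B}\sum_{k=0}^{Q-1}\big(\Lambda^2-\tfrac{\gamma\mu}2\big)^k\Big)^{1/2}. \tag{7}$$
*If moreover $\mu>0$, Assumption 2 holds and $F-F_\ast<\delta_0$, then $\gamma\mu<4(\Lambda^2-1)$.*

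*Proof.* Given $y$ and $x^{Q-1}$, the output has variance $\gamma^2V(x^{Q-1})/B$. Together with (2), this gives (6).

Run the network a second time with the same indices on the data $y'=AA^+y$, and mark its quantities with primes. Since $A^\top y'=A^\top y$, the difference $d^q=x^q-x'^q$ starts at zero. Put $a=\gamma\tau$ and drop the step index. The next difference is $u+\gamma\zeta$, where
$$u=(1-a)\Big(d-\frac{\gamma\hat Hd}{1-a}\Big)+a\big(R(x)-R(x')\big),\qquad \zeta=\hat b-\hat b'.$$
Since $b_i-b_i'=-\nabla g_i(A^+y)$, the vector $\zeta$ has conditional mean zero and $\mathbb E\|\zeta\|^2=\nu^2/B$.

The eigenvalues of $\gamma\hat H/(1-a)$ lie in $[0,1]$. Convexity of the squared norm therefore gives
$$\|u\|^2\le\Lambda^2\|d\|^2-\gamma\langle d,\hat Hd\rangle .$$
Only the term $-\gamma\hat Hd$ of $u$ depends on the current minibatch. Hence
$$2\gamma\,\mathbb E\langle u,\zeta\rangle=-2\gamma^2\,\mathbb E\langle\hat Hd,\zeta\rangle\le\frac\gamma2\,\mathbb E\langle d,\hat Hd\rangle+2\gamma^3\,\mathbb E\langle\zeta,\hat H\zeta\rangle .$$
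Using $\gamma\|\hat H\|\le1$, we obtain
$$\mathbb E\|d^{q+1}\|^2\le\big(\Lambda^2-\tfrac{\gamma\mu}2\big)\,\mathbb E\|d^q\|^2+\frac{3\gamma^2\nu^2}B .$$
The output $x'^Q$ depends only on $A^\top y$ and on indices independent of the data. Thus $\mathbb E\|x'^Q-T\|^2\ge\Delta$, and the triangle inequality gives (7).

Finally, suppose $F-F_\ast<\delta_0$. Then the expression in the large parentheses in (7) exceeds $\Delta/4$, and (6) gives $\gamma<B\mu\Delta/(48\nu^2)$. If $\Lambda^2-1\le\gamma\mu/4$, that expression would be at most $12\gamma\nu^2/(B\mu)<\Delta/4$, a contradiction. ∎

## Appendix B. Proof of Theorem 1

The output is a function of $A^\top y$ and $Q$ minibatch pairs, so $F\ge F_Q$. By the law of large numbers, infinitely many pairs determine their common conditional law, and hence $S$. Martingale convergence gives $F_k\downarrow F_\ast$.

For the upper bound, take nested dyadic grids whose walls almost surely contain neither $x^0$ nor any possible $\hat b$. At a given level, define the *history* $h_q$ to consist of $q$, the cell of $x^0$, and the pairs $(\hat H_j,\text{cell of }\hat b_j)$ for $1\le j<q$.

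At a sufficiently fine level, some function $\psi(h_{Q-1})$ estimates $T$ with squared error arbitrarily close to $F_{Q-2}-F_\ast$. Projecting it onto the ball of radius $r$ does not increase the error on $G_0$. After discarding an event of small probability, $x^0$ and all possible $\hat b$ stay a fixed distance from the walls. Only finitely many histories occur on $G_0$.

Choose $p$ with $Ir+2\le\|p\|\le Cr$ such that
$$\|(M-M')p'\|\ge4r$$
whenever $M\neq M'$ are possible values of $\hat H$ and $\|p'-p\|\le1$. A large multiple of a generic vector has this property. Assign distinct points $p(h)$ within distance one of $p$ to the histories. In (4), we wish to prescribe
$$N(x^q)=p(h_q)\quad(q\le Q-2),\qquad N(x^{Q-1})=\psi(h_{Q-1}).$$
Under this prescription, $x^q=p(h_{q-1})+O(\gamma)$ for $1\le q<Q$. For $2\le q<Q$ we also have
$$\frac{x^q-p(h_{q-1})}\gamma=\hat b_{q-1}-(\hat H_{q-1}-H)\,p(h_{q-2})+O(\gamma).$$

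For small $\gamma$, the point $x^q$ therefore determines $h_{q-1}$, then $\hat H_{q-1}$, and then the cell of $\hat b_{q-1}$, each with a positive margin. The initial points lie in the ball of radius $Ir$, away from all these iterates. Thus different histories correspond to sets a positive distance apart.

The prescription is consequently consistent and Lipschitz. It extends to a Lipschitz map $N$ bounded by a constant multiple of $r$. The output is $\psi(h_{Q-1})+O(\gamma)$, and letting $\gamma\to0$ completes the proof. ∎

## Appendix C. Proof of Theorem 2

Part (b) is the last assertion of Lemma 2 with $\Lambda=1$. For any $A$, under Assumption 2, (6) and (7) also give
$$E_Q\ge\frac{\Delta}{\big(1+\sqrt{3Q}\,\nu/\nu_0\big)^2}.$$
It remains to prove the upper bounds in (a).

Let $e_0$ be a unit vector with $Ae_0=0$. Choose $p\perp e_0$ with $\|p\|\le Cr$ and $\|(H_i-H_j)p\|>2r$ whenever $H_i\ne H_j$. On $G_0$, the vector $b_i-H_ip$ determines $(H_i,b_i)$. Lemma 1 therefore applies to $Z=\hat b-\hat Hp$ and supplies $G,f,\Theta,\psi$.

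Write $x=p+se_0+z$ with $z\perp e_0$. Choose $c>0$ so that $c\sqrt f$ is nonexpansive. At every step but the last, use
$$R(x)=p+\sqrt{s^2+c^2\gamma^2f(z/\gamma)}\;e_0 .$$
This prior is nonexpansive, because the square root is the norm of the nonexpansive map $(s,z)\mapsto\big(s,\,c\gamma\sqrt{f(z/\gamma)}\big)$.

Take $a=\gamma\tau=1-\gamma L$, and write $Z^q=\hat b_q-\hat H_qp$ and $c_q^2=c^2\gamma^2f(z_q/\gamma)$. We have $s_0=0$ and
$$z_{q+1}=\gamma Z^q+\gamma(Lz_q-\hat H_qz_q),\qquad s_{q+1}=(1-a)s_q+a\sqrt{s_q^2+c_q^2}.$$
The triangle inequality in $\mathbb R^2$ and convexity of the square give, respectively,
$$s_q^2+a^2c_q^2\le s_{q+1}^2\le s_q^2+ac_q^2 .$$
On $G$, for $q\ge2$ and small $\gamma$, we have $z_q/\gamma=Z^{q-1}+O(\gamma)$, so $f(z_q/\gamma)=f(Z^{q-1})$. Given $y$, these values are independent with mean $\Theta$.

Choose $K$ so large that there is a nonexpansive map $\Psi:\mathbb R\to\mathbb R^n$, bounded by $r$, which equals $\psi(\theta)$ within distance one of $K\sqrt\theta$ for each value $\theta$ of $\Theta$ on $G$. Set $\gamma=K/(c\sqrt Q)$. By Hoeffding's inequality, on $G$,
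$$|s_{Q-1}-K\sqrt\Theta|\le1$$
except with probability exponentially small in $Q$.

Use $x\mapsto\Psi(s)$ as the last prior. For all data, $0\le s_q\le\sqrt2K$ and $\|z_q\|\le C(r+\beta)$ when $q<Q$. Hence
$$\|x^Q-\Psi(s_{Q-1})\|\le C\gamma(K+r+\beta).$$
For large $Q$ this gives (5), and Lemma 1 then yields $E_Q\to0$. If $y$ takes finitely many values, take $r\ge\max\beta$ and $\delta'=0$. The excess risk is then $O(\gamma^2)=O(1/Q)$. ∎

## Appendix D. Proof of Theorem 3

For part (b), take $\Lambda=1+\varepsilon$ in Lemma 2. Then $\gamma<4(\Lambda^2-1)/\mu$, and (7) gives
$$\frac\Delta4<\frac{3\gamma^2\nu^2}B\cdot\frac{\Lambda^{2Q}}{\Lambda^2-1}\le\frac{48\nu^2(\Lambda^2-1)}{B\mu^2}\Lambda^{2Q}\le\frac{144\,\nu^2\varepsilon}{B\mu^2}\,e^{2\varepsilon Q}.$$
This is the stated bound.

For part (a), we construct a single map $N$ in (4). The objects in Steps 1 and 2 are fixed before $\varepsilon\to0$, and later implied constants may depend on them.

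### Step 1: The statistic

Choose an orthonormal basis $e_1,\dots,e_n$ with two properties:

- Almost surely, $\langle e_3,b_i-b_j\rangle\neq0$ whenever $b_i\ne b_j$.
- No nonzero $H_i-H_j$ has its range in $\mathbb Re_1$ or $\mathbb Re_2$.

By Fubini's theorem, almost every basis works.

Let $U$ rotate the $(e_1,e_2)$-plane by a right angle and fix its orthogonal complement. Let $P$ be the projection onto $e_1^\perp$. Put
$$c=-(Ir+3)(e_1+e_2),\qquad \mathcal Ux=c+U(x-c),$$
$$W=\{x:\langle x-c,e_1\rangle>0,\ \langle x-c,e_2\rangle>0\}.$$
The four sets $\mathcal U^kW$ are disjoint. The network will apply this rotation at every step, which cancels the mean gradient much as a spin echo [14] cancels a static field.

Take $p=c+C_1rp_0\in W$, with $p_0$ generic and $C_1$ large, both independent of $r$. We can arrange that $\|p\|\ge10Ir$, that the ball of radius two about $p$ lies in $W$, and that
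$$\|PU^{-k-1}(H_i-H_j)\,\mathcal U^kp\|>2r\qquad\text{for all }k\text{ whenever }H_i\ne H_j .$$
For $k$ modulo four, define
$$Z_k=PU^{-k-1}\big(\hat b-(\hat H-H)\,\mathcal U^kp\big).$$

On $G_0$, the conditional law of $Z_k$ determines the multiset $\{(H_i,PU^{-k-1}b_i)\}$. For odd $k$ this omits only the first coordinate of $b_i$, and for even $k$ only the second. The third coordinate matches the two lists, so these laws determine $S$. Lemma 1 supplies $G,f_k,\Theta,\psi,\kappa$.

### Step 2: The curves

Fix a small $\eta\in(0,1)$. Tile $e_3^\perp$ by axis-parallel cubes of diameter $\eta$, with a generic offset. Keep the cubes meeting the ball of radius $Ir$, and shrink each slightly about its center. Their products with $[-Ir,Ir+1]e_3$ are disjoint closed *boxes* in $W$. After removing an event of small probability from $G$, the point $x^0$ lies in one of the boxes.

For each box, choose a smooth embedded unit-speed curve $\Gamma:[s_\Gamma,2K+2]\to W$. The curves must be pairwise disjoint and lie in a ball of radius $C_2r$, with $C_2$ independent of $r$. Writing $K_0=\max_\Gamma|s_\Gamma|$, we require the following.

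1. The curve starts at the bottom of its box and follows the axis, in direction $e_3$, to slightly beyond the top. It meets no box afterwards.
2. For $|s|\le1$, we have $\Gamma(s)=\Gamma(0)+se_1$, where $\|\Gamma(0)-p\|\le\min\{1,\kappa/(2L)\}$.
3. For each value $\theta$ of $\Theta$ on $G$, we have $\|\Gamma(s)-\psi(\theta)\|\le\eta$ whenever $|s-K(2-1/\theta)|\le K_0+1$.

Such curves exist for the following reasons. The complement of the boxes in the intersection of $W$ with a large open ball is connected. Because of the gaps between boxes, it meets the open $\eta$-ball about each $\psi(\theta)$. Since $n\ge3$, curves in general position are embedded and disjoint. Finally, a curve can be lengthened by any amount by coiling it inside a small ball. We first choose the portions $s\le1$, which fixes $K_0$. We then take $K$ large enough to connect the finitely many portions in condition 3.

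### Step 3: The prior

Put $t=1/\log\log(1/\varepsilon)$ and
$$\varepsilon_1=(1-t)\varepsilon,\quad \omega=t^3\varepsilon,\quad \gamma=t^4\varepsilon,\quad \alpha=t^5\varepsilon^{3/2},\quad \rho=\frac{K\alpha}\omega=Kt^2\sqrt\varepsilon .$$
Define the speed
$$v(s)=\min\{\omega,\ (-s)_++\varepsilon_1(s-\rho)_+\}.$$
It vanishes on $[0,\rho]$, which is the slow stretch. Fix a Lipschitz cutoff $\chi$ with values in $[0,1]$, equal to one on $[-\frac14,\frac14]$ and to zero outside $[-\frac12,\frac12]$.

Let $\mathcal X$ consist of the boxes together with all points $\Gamma(s)+z$ with $s\le2K+1$, $z\perp\Gamma'(s)$ and $\|z\|\le\omega$. For small $\varepsilon$, each $w\in\mathcal X$ has well-defined coordinates $w=\Gamma(s)+z$, where inside a box we use its axis. Define
$$N_k(w)=\Gamma\big(s+v(s)+\alpha\chi(s)f_{k-1}(z/\gamma)\big)+\operatorname{soft}_\omega(z),$$
$$N(\mathcal U^kw)=\mathcal U^{k+1}N_k(w).$$
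Here $\operatorname{soft}_\omega$ is coordinatewise soft thresholding at level $\omega$, so it vanishes when $\|z\|\le\omega$. The term containing $f_{k-1}$ is zero wherever $\chi$ is.

We now bound the Lipschitz constant. By compactness there is $r_0>0$, independent of $\varepsilon$, with the following property. Two points of $\bigcup_k\mathcal U^k\mathcal X$ closer than $r_0$ belong to the same rotated copy of the same curve, and both fall in one of three regions.

- **A box and its straight continuation.** Here $N_k$ translates along the axis and thresholds $z$, so it is nonexpansive.

- **The segment $|s|\le\frac34$.** The Lipschitz constant is $1+\varepsilon_1+O(\alpha)$ in $s$, and $O(\alpha/\gamma)=O(t\sqrt\varepsilon)$ in $z$. These directions are orthogonal. By Cauchy–Schwarz, the joint constant is $1+\varepsilon_1+O(t^2\varepsilon)$.

- **The tube $\|z\|\le\omega$, $|s|\ge\frac12$.** Here $N_k(w)=\Gamma(s+\omega)$. For two nearby points put $D=\|\Gamma(s)-\Gamma(s')\|$, which is comparable to $|s-s'|$. Normality of $z$ and $z'$ gives $\|w-w'\|^2\ge(1-O(\omega))D^2$. Smoothness gives $\|\Gamma(s+\omega)-\Gamma(s'+\omega)\|\le(1+O(\omega))D$.

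For points at least $r_0$ apart, the bound $\|N(x)-\mathcal Ux\|=O(\omega)$ gives a ratio of at most $1+O(\omega)$. Altogether,
$$\operatorname{Lip}N\le1+\varepsilon-t\varepsilon+O(t^2\varepsilon).$$
Extend $N$ to $\mathbb R^n$ with the same constant and with $\|N\|\le C_0r$. By (3), $\operatorname{Lip}R\le1+\varepsilon$ for small $\varepsilon$.

### Step 4: The trajectory

Fix data in $G$, and let the iteration run indefinitely. The symbols $O_P$ and $o_P$ refer to the minibatches. In the rotating frame $w^q=\mathcal U^{-q}x^q=\Gamma(s_q)+z_q$, equation (4) reads
$$w^{q+1}=N_q(w^q)+\gamma U^{-q-1}\xi_q .$$
The last term is $O(\gamma)=o(\omega)$.

**Approach.** Inside the initial box, $s_q$ increases by $\omega+O(\gamma)$ per step, and
$$\|z_{q+1}\|_\infty\le(\|z_q\|_\infty-\omega)_++O(\gamma).$$
The initial point is at least one unit below the top, and $\|z_0\|_\infty\le\frac12$. The iterate therefore stays in the box until $z_q=O(\gamma)$. This bound then persists, so the iterate remains in $\mathcal X$ as long as $s_q\le2K+1$.

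The speed remains $\omega+O(\gamma)$ until $s_q\ge-\omega$. Let $q_0$ be the following step. Then
$$s_{q_0}=O(\gamma),\qquad 0\le\omega q_0\le K_0+o(1). \tag{8}$$

Let $q_1$ and $q_2$ be the first times at which $s_q-\rho$ reaches $t^3\sqrt\varepsilon$ and $\omega/\varepsilon_1$, respectively. From $q_0-1$ until $q_2$, we have $s_q\ge-\omega$ and $s_q=o(1)$. Thus $L\|w^q-p\|\le\kappa$, and Lemma 1 gives
$$f_q(z_{q+1}/\gamma)=f_q(Z_q),$$
where $Z_q$ is evaluated on the $q$th minibatch. The variables on the right are independent. Their means have period four and average $\Theta$.

The tangential perturbation has conditional mean $\gamma\langle U^{q+1}e_1,\bar b\rangle$, which sums to zero over four steps. Consequently, for $q_0\le q<q_2$,
$$s_{q+1}=s_q+v(s_q)+\alpha\Theta+m_q . \tag{9}$$
Here $m_q$ is the sum of two martingale difference sequences, one delayed by a step, and a sequence with period four and mean zero. All their terms are $O(\gamma)$. We stop them at $q_2$.

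**The slow stretch.** By Doob's inequality, the partial sums of $m_q$ over $2K/\omega$ steps are uniformly
$$O_P(\gamma/\sqrt\omega)=O_P(t^{5/2}\sqrt\varepsilon)=o_P(\rho).$$
Since $v\ge0$, equation (9) gives $s_q\ge\alpha\Theta(q-q_0)-o_P(\rho)$ on this time interval, up to $q_1$.

Until $s_q$ first exceeds $\rho$, we have $s_q+v(s_q)=(s_q)_+$. Summing (9) from the last nonpositive value, or from $q_0$ if there is none, gives $s_q\le\alpha\Theta(q-q_0)+o_P(\rho)$ up to that time. Since $t^3\sqrt\varepsilon=o(\rho)$, the two bounds imply
$$\omega(q_1-q_0)=K/\Theta+o_P(1). \tag{10}$$

**Expansion.** Put $u_q=s_q-\rho$. The overshoot at $q_1$ is $O(\omega)$, so $u_{q_1}=(1+o(1))t^3\sqrt\varepsilon$. While $0\le u_q<\omega/\varepsilon_1$, equation (9) becomes
$$u_{q+1}=(1+\varepsilon_1)u_q+\alpha\Theta+m_q .$$
Apply Doob's inequality to the discounted martingale sums, and summation by parts to the periodic term. Uniformly up to the exit from this interval,
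$$(1+\varepsilon_1)^{-j}u_{q_1+j}=u_{q_1}+O(\alpha/\varepsilon)+O_P(\gamma/\sqrt\varepsilon)=(1+o_P(1))\,t^3\sqrt\varepsilon .$$
With probability tending to one, the exit is therefore at the upper end $\omega/\varepsilon_1=(1+o(1))t^3$. Moreover,
$$q_2-q_1=J+o_P(1/\varepsilon),\qquad J=\frac{\log(1/\varepsilon)}{2\log(1+\varepsilon_1)} . \tag{11}$$

**Output.** We have $s_{q_2}=o(1)$, and from then on the speed is again $\omega+O(\gamma)$. Let $Q$ be a multiple of four nearest to $J+2K/\omega$. Equations (8), (10) and (11) give
$$s_Q=K(2-1/\Theta)-\omega q_0+o_P(1).$$
Since $Q$ is a multiple of four, $x^Q=w^Q$. By (8) and condition 3 of Step 2,
$$\|x^Q-\psi(\Theta)\|\le\eta+o(1)$$
with probability tending to one. Bounded convergence now yields
$$\limsup_{\varepsilon\to0}\mathbb E\big[\|x^Q-T\|^2;G\big]\le2\eta^2+2\delta'.$$

Choose $r$ large, and then choose $\delta'$, $\eta$ and the discarded probability small. By (2) and (5), $F\le F_\ast+\delta$ for all small $\varepsilon$. Finally, $2K/\omega=o(J)$, so $Q=(1+o(1))\log(1/\varepsilon)/(2\varepsilon)$. ∎

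## Appendix E. Proof of Proposition 1

Here $S$ determines $y$. For Gaussian noise, the posterior depends only on $A^\top y$, so $\Delta=0$.

Conversely, let $\varphi$ be the logarithm of the noise density, and take $X$ uniform on $\{0,x\}$ with $x\ne0$. The posterior mean determines the log-likelihood ratio
$$\lambda(y)=\sum_k\big[\varphi\big(y^{(k)}-(Ax)^{(k)}\big)-\varphi\big(y^{(k)}\big)\big],$$
where superscripts denote scalar entries. If $\Delta=0$, then $\lambda$ is almost everywhere a function of $A^\top y$. By continuity, $\lambda(y+w)-\lambda(y)=0$ for all $y$ and all $w\in\ker A^\top$.

Choose $k$ such that $w^{(k)}\ne0$ for some $w\in\ker A^\top$. Taking one more difference in $y^{(k)}$ cancels every summand except the $k$th. What remains is a third difference of $\varphi$. Its three increments are arbitrary, because $w$ can be scaled and the $k$th row of $A$ is nonzero.

A continuous function whose third differences all vanish is a polynomial of degree at most two, as one sees by mollifying. Since $e^\varphi$ is a density, it is Gaussian. ∎
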